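\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\mathbb{E}_{\mathrm{tr}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hY}{\hat{Y}}
\newcommand{\bh}{\bar{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}

\title{Spurious Expertise:\\ Indistinguishable Subsets Cannot Be Learned Reproducibly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alur, Raghavan and Shah measure the value of a human expert by the covariance between the expert's prediction and the outcome, within subsets on which every model in a class $\cF$ has covariance at most $\alpha$. We study a control for this method, in which the expert is replaced by a second run of the partitioning algorithm on independent data. If $\cF$ contains infinitely many classifiers, such as decision stumps, then for \emph{every} algorithm and \emph{every} sample size the worst-case expected covariance of this rerun is at least $1/16-\alpha$. No algorithm can exceed $1/16$, so all are nearly as bad as possible. For a finite class of classifiers, making the rerun uninformative requires a number of samples or subsets proportional to the number of distinct patterns of predictions. For $N$ classifiers this can be $2^N$, although multicalibration alone needs a sample size only logarithmic in $N$. The data-independent partition into level sets of $\cF$ is therefore optimal among reproducible methods. If the partition need only match the squared error of the best classifier, the cost is instead proportional to the width of a partial order induced by $\cF$.
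\end{abstract}

\section{Introduction}

A hospital that has an accurate predictive model must still decide whether to ask physicians for a second opinion. Alur, Raghavan and Shah \cite{ars} offer an appealing way to make this decision. One first divides the patients into \emph{indistinguishable} subsets, on each of which no model in a class $\cF$ is correlated with the outcome. A physician whose predictions remain correlated with the outcome inside a subset is then contributing something that those models miss, and a regression within the subset converts this contribution into lower error.

The subsets can be obtained in two ways \cite[Appendix B]{ars}. The first groups together inputs on which all the models nearly agree. It needs no data, but it can produce exponentially many subsets. The second learns a small number of subsets by boosting, and is what makes the framework practical for rich classes. However, as the authors note, a valid partition need not be unique. If two runs of the learning algorithm find different partitions, each may contain information that the other lacks, and the method will record this information as expertise. One might hope to remove the effect with more data, regularization or ensembling. We therefore ask:

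\begin{center}
\emph{Can indistinguishable subsets be learned so that a rerun of the learner does not look like an expert?}
\end{center}

\textbf{Example: a placebo radiologist.} Two hospitals serve the same population and run the same software, each on its own records. The first hospital wants to evaluate a radiologist. As a control, it also evaluates a placebo, who finds the patient's subset in the \emph{second} hospital's partition and reports the rate of disease in that subset. The placebo never examines a patient. It has the same features, the same model class, and the same amount of data and computation as the first hospital. We would like its measured expertise to be close to zero. The software designer knows about this control and may build the software specifically to satisfy it.

\textbf{Contributions.} We show that the designer can do essentially no better than the exponentially large, data-independent partition. In Section~\ref{sec:results} we prove that, for every infinite class of classifiers, every learner gives the placebo nearly the largest possible score on some distribution. For finite classes of classifiers we determine, within a constant factor, the resources needed to make this score small, and we give corresponding bounds for real-valued and Lipschitz classes. In Section~\ref{sec:width} we drop indistinguishability and ask only that the partition match the accuracy of the best model. This has a different tight characterization. All of our lower bounds are unconditional, and apply to randomized learners with unlimited computation.

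\section{Related work}

\textbf{Testing for human expertise.} The audit in \cite{audit} asks whether an expert is informative among inputs with similar features. The framework of \cite{ars} replaces similarity with indistinguishability. Its guarantees concern one given partition, whereas we study the variation between the partitions that a learner produces.

\textbf{Multicalibration.} Multicalibration was introduced in \cite{hkrr}, its covariance form is due to \cite{omni}, and the boosting algorithm used in \cite{ars} is from \cite{boost}. For $N$ groups, multicalibration error $\alpha$ can be achieved with $\widetilde O(\alpha^{-3}\log N)$ samples, and the exponent $3$ is optimal \cite{clnr}; see \cite{nr} for deterministic predictors. We show that agreement between runs changes the dependence on $N$ from logarithmic to exponential, already for constant $\alpha$. Our lower bounds need only a version of the weaker property of calibrated multiaccuracy \cite{lossoi}.

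\textbf{Predictive multiplicity and model agreement.} Equally accurate models can disagree \cite{marx}, and their disagreement can be used to improve them \cite{krogh,reconcile}. An average of distinct calibrated forecasts is itself miscalibrated \cite{ranjan}. Lemma~\ref{lem:identity} is a variant of these known facts. The closest work to ours is that of Eaton et al.\ \cite{anchor}, who study the same measure of disagreement between independent runs. They prove upper bounds for stacking, gradient boosting, neural networks and regression trees, and show that their analysis of stacking is tight. Their arguments imply that accuracy and agreement are compatible: it suffices to approximately minimize squared error over the convex hull of $\cF$. We show that the calibration built into a partition destroys this compatibility. To our knowledge, no such lower bound for arbitrary learners was known.

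\textbf{Replicability.} Replicable algorithms \cite{ilps} coordinate through a shared random seed. Without a seed, topological arguments limit the probability that two runs return the same output \cite{cmy,dixon,ccmy}. Hopkins, Impagliazzo and Ye \cite{hiy} use the Poincar\'e--Miranda theorem to show that even approximate agreement between learned \emph{binary} classifiers needs shared randomness, for every class of VC dimension at least two. From this literature we borrow the idea of applying a fixed point theorem to the average behavior of a learner. The obstruction here is different. Our predictions are real numbers which can vary continuously with the distribution, and every finite class admits a learner with perfect agreement.

\section{Methodology and preliminaries}

\textbf{Notation.} Let $(X,Y)\sim\cD$, where $X\in\cX$ and $Y\in[0,1]$, and let $\cF$ be a class of functions from $\cX$ to $[0,1]$. A \emph{classifier} is a function with values in $\{0,1\}$. All sets and maps are assumed measurable. Given a partition $S_1,\dots,S_K$ of $\cX$, a subscript $k$ denotes conditioning on $X\in S_k$, and subsets of probability zero are ignored. Following \cite{ars}, the partition is \emph{$\alpha$-multicalibrated} if $|\Cov_k(f(X),Y)|\le\alpha$ for every $k$ and every $f\in\cF$. The \emph{forecast} of the partition is the function $h$ which equals $\E_k[Y]$ on $S_k$. For every bounded function $\phi$,
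\begin{equation}\label{eq:cov}
\sum_k \p(X\in S_k)\,\Cov_k(\phi(X),Y)=\E[\phi(X)(Y-h(X))].
\end{equation}
In particular, the right side is zero when $\phi$ is constant on each subset. We often omit the argument $X$.

\textbf{Learning a partition.} An \emph{$(n,K)$-learner} $\cA$ is any procedure, possibly randomized, which maps $n$ labeled examples to a partition of $\cX$ into at most $K$ subsets. A \emph{run} applies $\cA$ to $n$ independent draws from $\cD$. We write $\Et$ for expectation over training, and reserve $\E$ for a fresh pair $(X,Y)$. The average forecast is $\bh(x)=\Et[h(x)]$.

\begin{definition}[$\alpha$-Valid learner]
A learner is $\alpha$-valid for $\cF$ if, for every $\cD$ and every $f\in\cF$,
\begin{equation}\label{eq:valid}
\Big|\Et\sum_k\p(X\in S_k)\,\Cov_k(f(X),Y)\Big|=\big|\E[f\cdot(Y-\bh)]\big|\le\alpha .
\end{equation}
\end{definition}

This is a weak requirement, since covariances may cancel across subsets and across runs. A learner which returns an $\alpha$-multicalibrated partition with probability $1-\delta$ is $(\alpha+\delta/4)$-valid.

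\begin{definition}[Spurious expertise]
Consider two independent runs of $\cA$. Let $S_1,\dots,S_K$ be the partition from the first, and let $\hY=h'(X)$ be the forecast from the second. The spurious expertise of $\cA$ is
\[
V(\cA,\cD)=\Et\sum_k\p(X\in S_k)\,\Cov_k(Y,\hY),\qquad V(\cA)=\sup_{\cD}V(\cA,\cD).
\]
\end{definition}

Thus $V$ is the average of the statistic used in \cite{ars}, with the rerun in the role of the expert. It is also exactly the variance of the forecast between runs.

\begin{lemma}\label{lem:identity}
For every learner and every distribution,
\[
V(\cA,\cD)=\Et\E[(h-\bh)^2]=\tfrac12\,\Et\E[(h-h')^2]\le\tfrac1{16}.
\]
If $Y$ is binary and $u=|Y-\bh(X)|$, then
\begin{equation}\label{eq:u}
V(\cA,\cD)=\tfrac1{16}-\E\big[(u-\tfrac14)^2\big]
\qquad\text{and}\qquad
\Et\E[(Y-h)^2]=\tfrac12\,\E[u].
\end{equation}
\end{lemma}

A small value of $V$ does not require two runs to find the same subsets. It requires only that they give similar forecasts for most inputs.

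\section{Technical results}\label{sec:results}

We now state our main results. Proofs appear in Appendices~\ref{app:proofs} and~\ref{app:aux}. Every lower bound is witnessed by finitely supported distributions in which $Y$ is a binary function of $X$, so there is no side information for any expert to have.

\begin{theorem}\label{thm:infinite}
Suppose that $\cF$ contains infinitely many classifiers. Then for all $n$ and $K$, every $\alpha$-valid $(n,K)$-learner satisfies
\[
\tfrac1{16}-\alpha\ \le\ V(\cA)\ \le\ \tfrac1{16}.
\]
\end{theorem}

In other words, neither the choice of algorithm nor the amount of data changes the worst case by more than $\alpha$. Asking for more nearly indistinguishable subsets only raises the lower bound. The theorem covers thresholds on a single real feature, and hence the depth-five regression trees used in \cite{ars}. It has direct consequences for the test of \cite[Theorem 4.3]{ars}, which compares the covariance to $\sqrt{\alpha/2}$, and for the within-subset regression of \cite[Algorithm 1]{ars}.

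\begin{corollary}\label{cor:test}
In the setting of Theorem~\ref{thm:infinite} with $\alpha>0$, there is a distribution on which both of the following hold for the rerun $\hY$.
\begin{enumerate}
\item[(i)] With probability at least $\frac14-8\alpha-4\sqrt{\alpha/2}$, some subset has $\Cov_k(Y,\hY)>\sqrt{\alpha/2}$.
\item[(ii)] Linear regression of $Y$ on $\hY$ within each subset improves on the squared error of $h$ by at least $\frac1{32}-\alpha$ in expectation.
\end{enumerate}
\end{corollary}

\textbf{Optimality of level sets.} For smaller classes, spurious expertise can be avoided by ignoring the data. We show next that this is essentially the cheapest way to avoid it. Let $d_\cF(x,x')=\sup_{f\in\cF}|f(x)-f(x')|$. Let $M(\delta)$ be the largest number, possibly infinite, of inputs whose pairwise distances all exceed $\delta$.

\begin{theorem}\label{thm:packing}
Let $\cF$ be any class.
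\begin{enumerate}
\item[(i)] Let $\delta\in(0,1)$ with $\delta\ge32\alpha$. Every $\alpha$-valid $(n,K)$-learner with $\max\{n,K\}\le M(\delta)/100$ has $V(\cA)\ge10^{-9}\delta^3$.
\item[(ii)] If $M(2\alpha)$ is finite, there is a $(0,M(2\alpha))$-learner which always returns an $\alpha$-multicalibrated partition and has $V(\cA)=0$.
\end{enumerate}
\end{theorem}

Part (ii) is the level set construction of \cite[Corollary B.2]{ars}, and part (i) is its converse. For a class of classifiers, call $(f(x))_{f\in\cF}$ the \emph{pattern} of $x$. Then $M(\delta)$ is the number of patterns for every $\delta\in[0,1)$, and taking $\delta=1/2$ makes the two bounds match.

\begin{corollary}\label{cor:patterns}
Let $\cF$ be a class of classifiers with $P<\infty$ patterns, and let $0\le\alpha\le1/64$ and $0\le\beta\le10^{-10}$. Among $\alpha$-valid learners with $V(\cA)\le\beta$, the smallest value of $\max\{n,K\}$ lies between $P/100$ and $P$.
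\end{corollary}

A leaderboard of $N$ classifiers can therefore cost $\Theta(2^N)$. We have not optimized the small constants in these two statements. For specific classes, an effect comparable to that in Theorem~\ref{thm:infinite} persists up to exponential sample sizes.

\begin{theorem}\label{thm:examples}
Let $\cA$ be an $\alpha$-valid $(n,K)$-learner for $\cF$.
\begin{enumerate}
\item[(i)] Suppose $\cF$ consists of $N$ classifiers with $2^N$ patterns, and let $\epsilon\in(0,1/4)$. If $\max\{n,K\}\le e^{8\epsilon^2N}/200$, then $V(\cA)\ge\frac1{16}-2\alpha-\epsilon$.
\item[(ii)] Suppose $\cF$ consists of the $L$-Lipschitz functions from $([0,1]^d,\|\cdot\|_\infty)$ to $[0,1]$, and let $0<\alpha\le1/32$. If $\max\{n,K\}\le\frac1{100}\big(\frac{L}{32\alpha}\big)^d$, then $V(\cA)\ge\frac1{32}$.
\end{enumerate}
\end{theorem}

For comparison with (ii), the net in \cite[Corollary B.3]{ars} has $\lceil L/(4\alpha)\rceil^d$ subsets and no spurious expertise.

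\textbf{Source of the obstruction.} A learner with few samples and few subsets cannot learn every labeling of a long list of inputs, so we fix a labeling that it cannot learn. We then let the distribution respond to the learner: draw a random tolerance below $1/4$, and select the first input whose average error exceeds it. Brouwer's theorem gives a distribution which is its own response. Every input in its support, except the last, has average error equal to one of these intermediate tolerances. Calibration makes this hard to achieve in any single run, because a subset with forecast $1/4$ must contain positive examples, and their error is $3/4$. We show that only two possibilities remain. Either the intermediate errors are averages over runs that disagree, or nearly all the mass lies on two inputs which the learner fails to tell apart. Validity excludes the second.

\section{Relaxing indistinguishability}\label{sec:width}

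The accuracy guarantee of \cite[Theorem 4.1]{ars} uses only an upper bound on each covariance. Indeed, if $\alpha_k=\max\{0,\sup_{f\in\cF}\Cov_k(f(X),Y)\}$, then for every $f\in\cF$,
\begin{equation}\label{eq:onesided}
\E_k[(Y-f)^2]\ \ge\ \Var_k(Y-f)\ \ge\ \Var_k(Y)-2\alpha_k .
\end{equation}
One could therefore give up indistinguishability and keep only the comparison with the best model. Whether this helps depends on the order structure of $\cF$. Write $x\preceq x'$ if $f(x)\le f(x')$ for all $f\in\cF$. The \emph{width} of $\cF$ is the largest number of pairwise incomparable inputs.

\begin{theorem}\label{thm:width}
Let $\cF$ be a class of classifiers of width $W$ on a finite set $\cX$.
\begin{enumerate}
\item[(i)] Suppose an $(n,K)$-learner satisfies $\Et\E[(Y-h)^2]\le\min_{f\in\cF}\E[(Y-f)^2]+\frac1{32}$ for every $\cD$. If $\max\{n,K\}\le W/100$, then $V(\cA)\ge2^{-33}$.
\item[(ii)] For every $\epsilon\in(0,1)$ there is a deterministic learner with $n=O(W/\epsilon^4)$ and $K=\lceil4/\epsilon\rceil$ such that $V(\cA)\le\epsilon$ and $\Et\sum_k\p(X\in S_k)\,\alpha_k\le\epsilon$ for every $\cD$.
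\end{enumerate}
\end{theorem}

By \eqref{eq:onesided}, the learner in (ii) has expected squared error at most $2\epsilon$ above that of the best model. For small constant tolerances, the cost of an accurate and reproducible partition is therefore $\Theta(W)$. The upper bound uses classical isotonic regression \cite{rwd}. The lower bound says that no other method improves on its dependence on the class.

\textbf{Example: the direction of a risk factor.} Let $\cX$ be a finite set of possible values of a laboratory test. If $\cF$ consists of the increasing thresholds, then $W=1$, and the sample size need not depend on $|\cX|$. If $\cF$ also contains the decreasing thresholds, then $W=|\cX|$. Not knowing the direction of a single effect thus makes the problem as costly as learning an arbitrary function of the test result. For $N$ classifiers with $2^N$ patterns, Sperner's theorem gives $W=\binom{N}{\lfloor N/2\rfloor}$, so the relaxation saves only a factor of order $\sqrt N$.

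\section{Discussion and limitations}

Our results do not contradict the theorems of \cite{ars}. Their test certifies that no single model in $\cF$ explains the expert, and their regression really does reduce error. We have shown a limit on how far these statements can be strengthened. Unless one pays roughly the cost of the level set construction, a large within-subset covariance cannot certify that a human offers more than a second run of the same software. When data permit, it seems prudent to report the score of such a rerun next to that of the expert.

The lower bounds are worst-case, and the hard distribution depends on the learner. They concern independent runs, and say nothing about runs that share a random seed drawn after the distribution is fixed. For general real-valued classes, the two scales in Theorem~\ref{thm:packing} match only when the tolerated spurious expertise is $O(\alpha^3)$.

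Finally, our hard distributions have atoms. This matters for thresholds on a line, where empirical quantile bins can be used if the marginal distribution is known to be continuous. Atoms are unnecessary when the subsets are built from the outputs of models in $\cF$ and each pattern contains a continuum of inputs (Appendix~\ref{app:continuous}). We do not know whether the exponential bounds hold for arbitrary learners on distributions without atoms.

\appendix

\section{Additional technical results}\label{app:additional}

\subsection{Calibrated predictors in place of partitions}

Our use of exact subset means is not essential. The expected calibration error of a predictor $p:\cX\to[0,1]$ is $\mathrm{ECE}(p)=\E\big|\E[Y\mid p(X)]-p(X)\big|$.

\begin{corollary}\label{cor:predictors}
Suppose that $\cF$ contains infinitely many classifiers. Consider an algorithm which maps $n$ examples to a predictor $p$ such that $\Et[\mathrm{ECE}(p)]\le\epsilon$ and $|\Et\E[f\cdot(Y-p)]|\le\alpha$ for every $\cD$ and every $f\in\cF$. Then independent outputs $p,p'$ satisfy
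\[
\sup_\cD\ \Et\E[(p-p')^2]\ \ge\ \tfrac18-2\alpha-6\epsilon .
\]
\end{corollary}

\subsection{Continuous inputs}\label{app:continuous}

Suppose a learner never separates two inputs with the same pattern $(f(x))_{f\in\cF}$. Both the level set construction and boosting over $\cF$ have this property. Each of our lower bounds uses the learner only on distributions supported on a finite list $x_1,\dots,x_M$ with distinct patterns. Suppose the set of inputs sharing the pattern of $x_i$ carries a distribution $\nu_i$ without atoms. Define a second learner which replaces each occurrence of $x_i$ in its sample by a fresh draw from $\nu_i$, and then calls the first. Its forecasts and covariances under the marginal $(\mu_i)_{i\le M}$ have the same law as those of the first learner under $\sum_i\mu_i\nu_i$. Applying our lower bounds to the second learner gives hard distributions without atoms for the first.

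\section{Proofs of primary results}\label{app:proofs}

We first state three lemmas, whose proofs are in Appendix~\ref{app:aux}. The first constructs the hard distribution, and makes no reference to $\cF$.

\begin{lemma}\label{lem:fixed}
Let $x_1,\dots,x_M$ be distinct inputs, let $\cA$ be an $(n,K)$-learner with $\max\{n,K\}\le M/100$, and let $a\in(0,1/4)$. There are labels $g\in\{0,1\}^M$, a probability vector $\mu$ and an index $r$ with the following properties. Let $\cD$ give mass $\mu_i$ to $(x_i,g_i)$. Write $s_i=\mu_1+\dots+\mu_i$ and, when $\mu_i>0$, $u_i=|g_i-\bh(x_i)|$. Then
\begin{enumerate}
\item[(a)] $\mu_r>0$, $s_r=1$ and $u_r\ge\frac14$;
\item[(b)] $u_i=a+(\frac14-a)s_i$ for every $i<r$ with $\mu_i>0$.
\end{enumerate}
\end{lemma}

Taking $a$ close to $1/4$ gives the sharp constant.

\begin{lemma}\label{lem:isolate}
Let $x_1,\dots,x_M$ be distinct inputs and let $B,\eta\ge0$. Suppose that for each $j$ there is a finite combination $\ell_j=c_0+\sum_{t\ge1}c_tf_t$, with $f_t\in\cF$ and $\sum_{t\ge1}|c_t|\le B$, such that $\ell_j(x_j)=1$ and $|\ell_j(x_i)|\le\eta$ for all $i<j$. Then every $\alpha$-valid $(n,K)$-learner with $\max\{n,K\}\le M/100$ has $V(\cA)\ge\frac1{16}-B\alpha-\frac\eta4$.
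\end{lemma}

Taking $a=1/8$ instead shows that a reproducible learner must fail on a distribution which is concentrated on two inputs.

\begin{lemma}\label{lem:two}
Let $\cD$ be given by Lemma~\ref{lem:fixed} with $a=1/8$, and put $\eta=64\,V(\cA,\cD)^{1/3}$. If $\eta<1/3$, there is an index $q<r$ such that $g_q\ne g_r$ and $\mu_q+\mu_r\ge1-\eta$.
\end{lemma}

Throughout, sums over $i$ range over the support of $\mu$.

\subsection{Omitted proofs from Section~\ref{sec:results}}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
The upper bound is in Lemma~\ref{lem:identity}. For the lower bound we may assume that $\cF$ consists only of classifiers. It has infinitely many patterns, since a class with $P$ patterns has at most $2^P$ members.

Let $M=100\max\{n,K\}$ and $U_M=\cX$. For $j=M,M-1,\dots,1$, suppose that $U_j$ contains infinitely many patterns. Choose $f_j\in\cF$ which is not constant on $U_j$. It splits $U_j$ into two nonempty parts, at least one of which contains infinitely many patterns. Call such a part $U_{j-1}$, and choose $x_j$ in the other part. Since $x_1,\dots,x_{j-1}\in U_{j-1}$, one of $f_j$ and $1-f_j$ equals $1$ at $x_j$ and $0$ at all earlier inputs. Now apply Lemma~\ref{lem:isolate} with $B=1$ and $\eta=0$.
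\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Choose $\cD$ with $V=V(\cA,\cD)\ge\frac1{16}-2\alpha$. Let $R=\sum_k\p(X\in S_k)\Cov_k(Y,\hY)$ and $\theta=\sqrt{\alpha/2}$. Since $R\le1/4$ and $\Et R=V$, the event $R>\theta$ has probability at least $4(V-\theta)$. On this event some subset has covariance above $\theta$, which proves (i).

Within each subset, $(h+h')/2$ is an affine function of $\hY$, so the regression does at least as well as this predictor. Pointwise,
\[
\big(Y-\tfrac{h+h'}2\big)^2=\tfrac12(Y-h)^2+\tfrac12(Y-h')^2-\tfrac14(h-h')^2 .
\]
By Lemma~\ref{lem:identity}, the expectation of the right side is $\Et\E[(Y-h)^2]-V/2$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
For (i), choose $100\max\{n,K\}$ inputs whose pairwise distances exceed $\delta$. Apply Lemma~\ref{lem:fixed} with $a=1/8$, and put $\eta=64\,V(\cA,\cD)^{1/3}$. It suffices to show that $\eta\ge\delta/14$, because $(64\cdot14)^3<10^9$.

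Suppose instead that $\eta<\delta/14$, and take $q$ from Lemma~\ref{lem:two}. Let $e_i=\mu_i(g_i-\bh(x_i))$, so that $|e_i|=\mu_iu_i$. Every $u_i$ is at least $1/8$, and $u_i\le1/4$ for $i\ne r$. Together with $\E[Y-\bh]=0$, this gives
\[
\sum_ie_i=0,\qquad\sum_{i\notin\{q,r\}}|e_i|\le\frac\eta4,\qquad|e_q|+|e_r|\ge\frac{1-\eta}8 .
\]
The first two facts imply $|e_q|\le|e_r|+\eta/4$, and then the third implies $|e_r|\ge(1-3\eta)/16$. Choose $f\in\cF$ with $|f(x_r)-f(x_q)|>\delta$. By validity and $\sum_ie_i=0$,
\[
\alpha\ \ge\ \Big|\sum_i\big(f(x_i)-f(x_q)\big)e_i\Big|\ \ge\ \frac{\delta(1-3\eta)}{16}-\frac\eta4\ \ge\ \frac{\delta-7\eta}{16}\ >\ \frac\delta{32}.
\]
This contradicts $\delta\ge32\alpha$.

For (ii), take a largest set of inputs with pairwise distances above $2\alpha$, and assign every input to a member of this set within distance $2\alpha$. Each $f\in\cF$ varies by at most $4\alpha$ on each resulting subset. Hence $\Var_k(f)\le4\alpha^2$. Since $\Var_k(Y)\le1/4$, the Cauchy--Schwarz inequality gives $|\Cov_k(f,Y)|\le\alpha$. The partition does not depend on the sample, so $h=h'$ and $V(\cA)=0$.
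\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
For (i), let $\sigma(x)=(2f(x)-1)_{f\in\cF}\in\{-1,1\}^N$. Choose a maximal list $x_1,\dots,x_M$ such that $|\langle\sigma(x_i),\sigma(x_j)\rangle|\le4\epsilon N$ for all $i\ne j$. By Hoeffding's inequality, each member of the list rules out at most a fraction $2e^{-8\epsilon^2N}$ of the sign vectors. Every sign vector occurs as a pattern, so maximality gives $M\ge e^{8\epsilon^2N}/2$. Apply Lemma~\ref{lem:isolate} to $\ell_j(x)=\langle\sigma(x_j),\sigma(x)\rangle/N$, with $B=2$ and $\eta=4\epsilon$.

For (ii), put $\delta=32\alpha\le1$. A grid with spacing $\delta/L$ has at least $(L/\delta)^d$ points in $[0,1]^d$. For each grid point $x_j$, the function $f_j(x)=\max\{0,\delta-L\|x-x_j\|_\infty\}$ belongs to $\cF$ and vanishes at all other grid points. Apply Lemma~\ref{lem:isolate} to $\ell_j=f_j/\delta$, with $B=1/\delta$ and $\eta=0$.
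\end{proof}

\subsection{Omitted proofs from Section~\ref{sec:width}}

\begin{proof}[Proof of Theorem~\ref{thm:width}(i)]
Apply Lemma~\ref{lem:fixed} with $a=1/8$ to $W$ pairwise incomparable inputs. Suppose $V(\cA,\cD)<2^{-33}$. Then $\eta=64\,V(\cA,\cD)^{1/3}<1/32$, and Lemma~\ref{lem:two} gives inputs $x_q,x_r$ with different labels and total mass at least $1-\eta$. They are incomparable, so some $f\in\cF$ labels both correctly, and $\E[(Y-f)^2]\le\eta<1/32$. On the other hand, every $u_i$ is at least $1/8$, so \eqref{eq:u} gives $\Et\E[(Y-h)^2]\ge1/16$. This contradicts the assumed accuracy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}(ii)]
Call a function $m$ \emph{monotone} if $x\preceq x'$ implies $m(x)\le m(x')$, and call $U\subseteq\cX$ an \emph{upper set} if $\one_U$ is monotone. Every $f\in\cF$ is the indicator of an upper set. Upper sets are closed under intersection, and every monotone $m:\cX\to[0,1]$ is an average $\int_0^1\one[m>t]\,dt$ of their indicators. They have VC dimension at most $W$, since they shatter no comparable pair.

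\emph{The learner.} Let $m$ minimize the empirical squared error over all real-valued monotone functions, with ties broken by a fixed rule. By clipping, we may take its values in $[0,1]$. Divide $[0,1]$ into $K$ intervals of length $1/K$, and return their preimages $S_1,\dots,S_K$ under $m$. Each $\one_{S_k}$ is a difference of indicators of two upper sets.

\emph{Optimality conditions.} Write $\widehat\E$ for the sample average. Let $v$ be a value of $m$ and $U$ an upper set. Since $\cX$ is finite, both $m+t\one[m=v]\one_U$ and $m-t\one[m=v]$ are monotone for small $t>0$. Differentiating the empirical error at $t=0$ and summing over the values in one interval gives
\begin{equation}\label{eq:opt}
\widehat\E[\one_{S_k}\one_U(Y-m)]\le0,\qquad\widehat\E[\one_{S_k}(Y-m)]=0 .
\end{equation}

\emph{Generalization.} Let $\gamma$ be the largest of $|(\widehat\E-\E)[\one_U]|$ and $|(\widehat\E-\E)[Y\one_U]|$ over all upper sets $U$. For a class of sets of VC dimension at most $W$, the expected maximum deviation of empirical frequencies is $O(\sqrt{W/n})$ \cite[Chapter 5]{wainwright}. Apply this to the upper sets, and to the sets $U\times(t,1]$ for each fixed $t$. Since $Y=\int_0^1\one[Y>t]\,dt$, we obtain $\Et\gamma=O(\sqrt{W/n})$.

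The function $m\one_U$ is an average of indicators of upper sets, so $|(\widehat\E-\E)[\one_U(Y-m)]|\le2\gamma$ for every upper set $U$. Hence \eqref{eq:opt} implies
\[
\E[\one_{S_k}\one_U(Y-m)]\le4\gamma,\qquad\big|\E[\one_{S_k}(Y-m)]\big|\le4\gamma .
\]
As $m$ varies by at most $1/K$ on each subset, the second inequality gives $\E|h-m|\le4K\gamma+1/K$. Let $\beta_k=\max_U\Cov_k(\one_U,Y)$. The empty set is an upper set, so $\beta_k\ge\alpha_k$. The first inequality gives $\p(X\in S_k)\beta_k\le4\gamma+\E[\one_{S_k}|h-m|]$, and therefore
\[
\sum_k\p(X\in S_k)\,\beta_k\le8K\gamma+\frac1K .
\]

\emph{The rerun.} Let $m'$ be the monotone function fitted by the second run. It is an average of indicators of upper sets, so $\Cov_k(m',Y)\le\beta_k$. By \eqref{eq:cov},
\[
V(\cA,\cD)=\Et\E[h'(Y-h)]\le\Et\Big[\sum_k\p(X\in S_k)\,\beta_k+\E|h'-m'|\Big]\le12K\,\Et\gamma+\frac2K .
\]
With $K=\lceil4/\epsilon\rceil$ and $n$ a sufficiently large constant multiple of $W/\epsilon^4$, both claims follow.
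\end{proof}

\subsection{Omitted proofs from Appendix~\ref{app:additional}}

\begin{proof}[Proof of Corollary~\ref{cor:predictors}]
Fix $K$, and partition $\cX$ by binning $p$ into $K$ intervals of length $1/K$. The forecast $h$ of this partition satisfies
\[
\E|h-p|\le\sum_k\big|\E[\one_{S_k}(Y-p)]\big|+\frac1K\le\mathrm{ECE}(p)+\frac1K .
\]
Put $\zeta=\epsilon+1/K$. The resulting $(n,K)$-learner is $(\alpha+\zeta)$-valid, so Theorem~\ref{thm:infinite} and Lemma~\ref{lem:identity} give $\sup_\cD\Et\E[(h-h')^2]\ge\frac18-2\alpha-2\zeta$. Since $|(h-h')^2-(p-p')^2|\le2|h-p|+2|h'-p'|$, replacing $h,h'$ by $p,p'$ loses at most $4\zeta$. Let $K\to\infty$.
\end{proof}

\section{Proofs of auxiliary lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Write $V=V(\cA,\cD)$. By \eqref{eq:cov} and the independence of the runs,
\[
V=\Et\E[h'(Y-h)]=\E[\bh(Y-\bh)].
\]
Every run satisfies $\E[hY]=\E[h^2]$, so $\E[\bh Y]=\Et\E[h^2]$. Thus $V=\Et\E[h^2]-\E[\bh^2]$, which gives both variance formulas. Every run also satisfies $\E[Y-h]=0$, so
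\[
V=\E\big[(\bh-\tfrac12)(Y-\bh)\big]\le\tfrac14\,\E\big[(Y-\tfrac12)^2\big]\le\tfrac1{16},
\]
where we used $st\le(s+t)^2/4$. For binary $Y$, checking the two cases shows that
\begin{equation}\label{eq:pointwise}
(\bh-\tfrac12)(Y-\bh)=u(\tfrac12-u)=\tfrac1{16}-(u-\tfrac14)^2 .
\end{equation}
Finally, $\E[(Y-h)^2]=\E[(Y-\frac12)(Y-h)]$ in every run. Averaging over runs gives $\E[(Y-\frac12)(Y-\bh)]=\frac12\E[u]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
For a labeling $g$ and a probability vector $\mu$ with $\mu_i>0$, let
\[
u_i^g(\mu)=\Et|g_i-h(x_i)|=|g_i-\bh(x_i)|,
\]
where the data are drawn from the distribution defined by $\mu$ and $g$. There are finitely many possible samples and finitely many partitions of $\{x_1,\dots,x_M\}$. The probability of each sample is a polynomial in $\mu$, and the law of the partition given the sample does not depend on $\mu$. For each partition, $h(x_i)$ is a ratio of linear functions of $\mu$ whose denominator is at least $\mu_i$. Hence $u_i^g$ is continuous on $\{\mu:\mu_i>0\}$.

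\emph{Step 1: a labeling that cannot be learned.} We claim that some $g$ satisfies
\begin{equation}\label{eq:hard}
\max_iu_i^g(\mu)\ge\tfrac14\quad\text{for every $\mu$ with full support.}
\end{equation}
Otherwise, each $g$ has a vector $\mu^g$ with full support for which every $u_i^g(\mu^g)<1/4$. Draw $G$ uniformly from $\{0,1\}^M$, and run the learner on the distribution defined by $\mu^G$ and $G$. We generate the sample by first drawing its multiset $Z$ of labeled examples, and then applying a uniform random permutation to a canonical listing of $Z$. Let $\omega$ consist of this permutation and the learner's coins. It is independent of $G$.

For each subset $S_k$ of positive probability, draw a bit $b_k$ with mean $\E_k[Y]$, and set the remaining bits to $0$. Let $\hat G_i=b_k$ when $x_i\in S_k$. Then $\hat G$ is a function of $(Z,b,\omega)$, and each $\hat G_i$ differs from $G_i$ with probability less than $1/4$. Let $H_2$ denote binary entropy. By Fano's inequality, applied to each coordinate,
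\[
0.18M<\big(1-H_2(\tfrac14)\big)M\le I(G;Z,b,\omega)=I(G;Z,b\mid\omega)\le\log_2\binom{2M+n-1}{n}+K .
\]
For $n\ge1$ the binomial coefficient is at most $(e(2M+n)/n)^n$, and this expression increases with $n$. Since $n,K\le M/100$, the right side is at most $\frac M{100}\log_2(201e)+\frac M{100}<0.11M$. The same bound is immediate for $n=0$. This contradiction proves the claim. Fix such a $g$, and drop it from the notation.

\emph{Step 2: responding to the learner.} Let
\[
\psi(t)=\min\Big\{1,\max\Big\{0,\frac{t-a}{1/4-a}\Big\}\Big\}.
\]
For $v\in[0,1]^M$, put $c_0(v)=0$, $c_M(v)=1$, and $c_i(v)=\max_{j\le i}\psi(v_j)$ for $0<i<M$. Define $\Phi(v)_i=c_i(v)-c_{i-1}(v)$. Then $\Phi$ is a continuous map from $[0,1]^M$ to the probability simplex.

Let $\lambda$ be the uniform probability vector. For $\epsilon\in(0,1)$, the map
\[
v\ \longmapsto\ \Big(u_i\big((1-\epsilon)\Phi(v)+\epsilon\lambda\big)\Big)_{i\le M}
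\]
is a continuous map of $[0,1]^M$ to itself. By Brouwer's theorem it has a fixed point $v^\epsilon$, and $\max_iv_i^\epsilon\ge1/4$ by \eqref{eq:hard}. Let $v$ be a limit of these fixed points along a sequence $\epsilon\to0$, and put $\mu=\Phi(v)$. Then $\max_iv_i\ge1/4$. By continuity, $u_i(\mu)=v_i$ whenever $\mu_i>0$.

\emph{Step 3: the structure of the fixed point.} Note that $s_i=c_i(v)$. Let $r$ be the first index with $v_r\ge1/4$. Then $c_{r-1}(v)<1=c_r(v)$, which proves (a). If $i<r$ and $\mu_i>0$, then the running maximum increases at $i$, so $s_i=\psi(v_i)\in(0,1)$. Hence $v_i=a+(\frac14-a)s_i$, which proves (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:isolate}]
Fix $a\in(0,1/4)$ and take $\cD$ from Lemma~\ref{lem:fixed}. Validity and $\E[Y-\bh]=0$ give $|\E[\ell_r\cdot(Y-\bh)]|\le B\alpha$. The input $x_r$ contributes $\pm\mu_ru_r$ to this expectation. All other inputs in the support precede $x_r$ and have $u_i\le1/4$, so together they contribute at most $\eta/4$ in absolute value. Thus $\mu_ru_r\le B\alpha+\eta/4$. Since $u_r\in[\frac14,1]$, we have $(u_r-\frac14)^2\le u_r$. Now \eqref{eq:u} gives
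\[
V(\cA,\cD)\ \ge\ \tfrac1{16}-(\tfrac14-a)^2-\mu_ru_r\ \ge\ \tfrac1{16}-(\tfrac14-a)^2-B\alpha-\tfrac\eta4 .
\]
Let $a\to1/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Write $V=V(\cA,\cD)$ and $t=\bh(x_r)$.

\emph{Step 1: the average forecast is nearly constant.} For $y\in\{0,1\}$, let
\[
\Psi_y(v)=(v-t)^2(v-\tfrac12)(y-v).
\]
By \eqref{eq:cov}, $\E[\Psi_Y(h(X))]=0$ in every run. The function $\Psi_y$ is a product of four affine factors, each with slope $\pm1$ and absolute value at most $1$ on $[0,1]$. Hence $|\Psi_y''|\le12$ there. Expand around $\bh(X)$ and average over runs. The linear term vanishes, so Lemma~\ref{lem:identity} gives
\[
\E[\Psi_Y(\bh(X))]\le6\,\Et\E[(h-\bh)^2]=6V .
\]
By \eqref{eq:pointwise}, $\Psi_{g_i}(\bh(x_i))=(\bh(x_i)-t)^2\,u_i(\frac12-u_i)$. This is zero for $i=r$. For $i<r$ we have $u_i\in[\frac18,\frac14]$, and so $u_i(\frac12-u_i)\ge3/64$. Therefore
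\begin{equation}\label{eq:flat}
\sum_{i<r}\mu_i\big(\bh(x_i)-t\big)^2\le128V .
\end{equation}

\emph{Step 2: the mass is concentrated.} The map $v\mapsto\min\{v,1-v\}$ is $1$-Lipschitz. For $i<r$, it sends $\bh(x_i)$ to $u_i=(1+s_i)/8$. Put $s^*=8\min\{t,1-t\}-1$ and $\rho=(2^{13}V)^{1/3}$. Then \eqref{eq:flat} implies
\[
\sum_{i<r}\mu_i(s_i-s^*)^2\le2^{13}V=\rho^3 .
\]
Let $I=\{i<r:\mu_i>0,\ |s_i-s^*|\le\rho\}$. By Markov's inequality, the indices $i<r$ outside $I$ have total mass at most $\rho$. This also holds when $\rho=0$. If $I$ is empty, put $q=r$. Otherwise put $q=\min I$, and note that the other members of $I$ have total mass at most $s_{\max I}-s_q\le2\rho$. In either case, the mass $\eta'$ outside $\{x_q,x_r\}$ satisfies
\[
\eta'\le3\rho\le64V^{1/3}=\eta .
\]

\emph{Step 3: the two labels differ.} Suppose that $g_q=g_r$, which includes the case $q=r$. Then $Y-\bh$ has constant sign and absolute value at least $1/8$ on $\{x_q,x_r\}$. Elsewhere on the support, its absolute value is at most $1/4$. Since $\E[Y-\bh]=0$, we obtain $(1-\eta')/8\le\eta'/4$, or $\eta'\ge1/3$. This contradicts $\eta<1/3$. Hence $q<r$ and $g_q\ne g_r$.
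\end{proof}

\end{document}
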